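# Exact Matching and Potential Shaping for Discrete Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete potential shaping method of Bloch, Leok, Marsden, and Zenkov needs a nonconservative term in the controlled shape equation. We remove this term, with no change of state variables, by choosing the discretization suitably. Under the simplified matching conditions, an explicit second-order choice works in every dimension. For analytic systems with one unactuated coordinate, every continuous matching that satisfies a transversality condition has, locally, an exact discrete counterpart. Under a further nondegeneracy condition the discrete plant can have any order of accuracy. For analytic data and a definite controlled energy, we prove nonlinear stability over times exponentially long in the inverse step size. We also show that the earlier controller can be unstable, and we determine what exact matching linear in the momenta can achieve for the midpoint cart-pendulum at all but finitely many step sizes.

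## I. Introduction

Controlled Lagrangians were introduced by Bloch, Leonard, and Marsden [5], and potential shaping was incorporated by Bloch, Chang, Leonard, and Marsden [6]. Auckly, Kapitanski, and White [2] gave a general form of the matching equations. In this method the feedback turns the plant into another Lagrangian system, whose energy serves as a Lyapunov function.

Bloch, Leok, Marsden, and Zenkov [7] carried potential shaping over to discrete systems with two degrees of freedom, applying the midpoint rule to both Lagrangians. Their matching theorem requires an extra force $w_k$ in the controlled shape equation, and without dissipation it leads to spectral stability. The force persists in the sequel [8], where exact matching is obtained for kinetic shaping on a momentum level. Related work includes the discrete inverse problem of Barbero-Liñán, Farré Puiggalí, Ferraro, and Martín de Diego [3], the symplectic design of Kotyczka and Thoma [12] for fully actuated systems, and the passivity-based digital design of Mattioni and Borja [14]. To our knowledge, $w_k$ has not previously been removed when the inertial coupling is nonconstant.

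Here we obtain matching with $w_k\equiv0$.

- Theorem 1 treats the systems of [6], with any number of shape and group variables. The discretization is explicit, and the discrete plant does not depend on the gains.
- Theorem 2 treats, near a point, every transverse analytic matching with one unactuated coordinate. No symmetry is assumed. Under a nondegeneracy condition, the plant can agree to any finite order with the midpoint or the exact discrete Lagrangian. In this theorem the discrete plant depends on the controlled Lagrangian.
- Theorems 3 and 4 give the consequences for stability. Theorem 7 shows that the long-time bound of Theorem 4 can fail for the controller of [7].
- Theorems 5 and 6 concern the unmodified midpoint plant of [7]. It can be matched exactly and spectrally stabilized, using an indefinite controlled energy. For matching linear in the momenta, indefiniteness is unavoidable at all but finitely many step sizes.

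We do not claim Lyapunov stability for all time in the absence of dissipation.

Sections II and III set up discretization and matching. Section IV contains the matching theorems, Section V the stability analysis, and Section VI the study of the midpoint cart-pendulum.

## II. Discrete Mechanics and Discretizations

We use coordinates $q=(\phi,s)$, where $\phi$ is unactuated and $s$ is actuated. A mechanical Lagrangian has the form $L=\frac12g(\dot q,\dot q)-V(q)$ with $g$ nondegenerate. A discrete Lagrangian $L^d$ with step $h$ defines the plant

$$D_2L^d(q_{k-1},q_k)+D_1L^d(q_k,q_{k+1})=(0,u_k).\tag{1}$$

The first block of (1) is the *shape equation*. If $D_1D_2L^d$ is invertible, $L^d$ is called regular. The unforced equations then define a symplectic map in the variables $q_k$ and $p_k=-D_1L^d(q_k,q_{k+1})$; see Marsden and West [13].

Write $q_{k+1/2}=(q_k+q_{k+1})/2$ and

$$\delta^2f_k=\frac{f_{k+1}-2f_k+f_{k-1}}{h^2},\qquad \langle F\rangle_k=\frac{F(q_{k-1/2})+F(q_{k+1/2})}2 .$$

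The midpoint rule is $L^d=hL(q_{1/2},(q_1-q_0)/h)$.

Let $I$ be the ideal of analytic functions of $(q_0,q_1,h)$ generated by $h$ and the components of $v=q_1-q_0$.

**Definition 1.** $L^d$ is an *analytic discretization* of $L$ over an open set $\mathcal U$ if $S=hL^d$ is analytic near $\{(q,q,0):q\in\mathcal U\}$, symmetric in $(q_0,q_1)$, even in $h$, and

$$S\equiv\tfrac12g_{q_0}(v,v)-h^2V(q_0)\pmod{I^3}.$$

This notion does not depend on coordinates. Such a method is consistent and symmetric, and so has order at least two. For analytic $L$ the midpoint rule is an example. So is the exact discrete Lagrangian, because for it $S$ is the time-one action of $\frac12g-h^2V$.

In computations we use the variables $(q,v,h)$, where $q=q_{1/2}$, and *degree* means degree in $(v,h)$. We often use the following parity rule: among functions even in $h$, symmetric ones contain only even degrees, and antisymmetric ones contain only odd degrees.

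## III. Continuous and Discrete Matching

A mechanical Lagrangian $L_c=\frac12g_c(\dot q,\dot q)-V_c$ *matches* $L$ if all its motions satisfy the $\phi$-equations of $L$. For a vector field $c$, let

$$c^V=c\cdot\partial_v,\qquad c^C=c\cdot\partial_q+(Dc\,v)\cdot\partial_v$$

be its vertical and complete lifts, with $v$ playing the role of velocity. For each unactuated coordinate field $e=\partial/\partial\phi^i$, put $c=g_c^{-1}ge$. Along motions of $L_c$ we have $\frac d{dt}(c^VL_c)=c^CL_c$, while the $\phi^i$-equation reads $\frac d{dt}(e^VL)=e^CL$. Matching is therefore equivalent to

$$e^VL=c^VL_c,\qquad e^CL=c^CL_c .\tag{2}$$

These are the equations of [2].

For functions of $(q_0,q_1)$, let $c_0$ and $c_1$ denote $c$ acting on the first and second argument.

**Definition 2.** $L^d$ and $L^d_c$ *match exactly* if for each $e$ there is a function $\pi(q,p)$ such that

$$e_1L^d=\pi(q_1,D_2L_c^d),\qquad -e_0L^d=\pi(q_0,-D_1L_c^d).\tag{3}$$

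The matching is *linear* if $\pi=p\cdot c(q)$ for some vector field $c$, that is, if $e_iL^d=c_iL_c^d$ for $i=0,1$.

Under (3), every solution of

$$D_2L_c^d(q_{k-1},q_k)+D_1L_c^d(q_k,q_{k+1})=0\tag{4}$$

satisfies the shape equation. Suppose both Lagrangians are regular. Solve (4) for $q_{k+1}$ and read $u_k$ from (1). This gives a static feedback $u_k=u(q_{k-1},q_k)$ whose closed loop is locally (4). Thus $w_k\equiv0$.

Our model example is the class studied in [7]:

$$L=\tfrac12\alpha\dot\phi^2+\beta(\phi)\dot\phi\dot s+\tfrac12\gamma\dot s^2-V_1(\phi)-V_2(s),\tag{5}$$

with positive kinetic energy, $V_1'(0)=0$, $\mu=-V_1''(0)>0$, and $\beta_0=\beta(0)\ne0$. In terms of the gains $\sigma,\rho,V_\varepsilon$ of [7], set

$$\lambda=-\frac1{\rho\gamma},\quad \nu=\frac1\gamma\Big(1-\frac1\sigma-\frac1\rho\Big),\quad W=-\lambda V_\varepsilon,\quad b=\int_0^\phi\beta,\quad y=s+\nu b .$$

Completing squares puts their controlled Lagrangian in the form

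$$L_c=\tfrac12\alpha\dot\phi^2-V_1+\dot b\dot y-\tfrac12\nu\dot b^2-\lambda^{-1}\big(\tfrac12\dot y^2-W(y)\big).\tag{6}$$

(We follow the general formula and the quadratic energy in [7]. The factor $\sigma-1$ in its two-dimensional controlled Lagrangian should read $1-\sigma$.) With $W'(0)=0$ and $\kappa=W''(0)$, the stability conditions of [7] become

$$\lambda>0,\qquad\kappa>0,\qquad(\nu-\lambda)\beta_0^2>\alpha.\tag{7}$$

They say that the controlled energy is negative definite at the origin.

For the inverted pendulum on a cart on an incline of angle $|\psi|<\pi/2$, we have $\alpha=ml^2$, $\beta=ml\cos(\phi-\psi)$, and $V_1=mgl\cos\phi$.

## IV. Exact Discrete Potential Shaping

### A. The simplified matching conditions

Let $\phi$ and $s$ have arbitrary dimensions. Let $b(\phi)$ take values in the $s$-space, let $\nu$ be a symmetric matrix, and put $y=s+\nu b$. Consider the mechanical Lagrangians

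$$\begin{aligned}L&=L_1(\phi,\dot\phi)+\dot b\cdot\dot s+L_2(s,\dot s)-U(q),\\ L_c&=L_1(\phi,\dot\phi)+\dot b\cdot\dot y-\tfrac12\dot b\cdot\nu\dot b+L_3(y,\dot y)-U_c(q),\end{aligned}$$

where $\partial_\phi U|_s=\partial_\phi U_c|_y$.

Locally this family contains the simplified matching class of [6]. In that class the group block of the metric is constant and the coupling one-forms are closed, so they can be written as $db$. The pair (5), (6) is the scalar case with $U=U_c=0$.

The idea is to take differences of $b$ itself. It resembles discretization in an ambient linear space, as used by Moser and Veselov [15]. Write $\Delta f=f(q_1)-f(q_0)$.

**Theorem 1.** *Let $L_i^d$ be any discrete Lagrangians for $L_i$, $i=1,2,3$. For every $h>0$, the functions*

$$\begin{aligned}L^d&=L_1^d(\phi_0,\phi_1)+\frac{\Delta b\cdot\Delta s}h+L_2^d(s_0,s_1)-\frac h2\big(U(q_0)+U(q_1)\big),\\ L_c^d&=L_1^d(\phi_0,\phi_1)+\frac{\Delta b\cdot\Delta y}h-\frac{\Delta b\cdot\nu\Delta b}{2h}+L_3^d(y_0,y_1)-\frac h2\big(U_c(q_0)+U_c(q_1)\big)\end{aligned}$$

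*match linearly on their whole domain. If the $L_i^d$ are given by the midpoint rule, both are second-order accurate, and for analytic data both are analytic discretizations.*

*Proof.* Let $e$ be $\partial/\partial\phi^i$ at fixed $s$, and let $c$ be $\partial/\partial\phi^i$ at fixed $y$. Since $\nu$ is symmetric,

$$c_1L_c^d=e_1L_1^d+\frac1h\frac{\partial b}{\partial\phi^i}(\phi_1)\cdot(\Delta y-\nu\Delta b)-\frac h2(cU_c)(q_1).$$

Because $\Delta y-\nu\Delta b=\Delta s$ and $cU_c=eU$, this equals $e_1L^d$. The computation at $q_0$ is the same. The last assertions follow from symmetry and from $\Delta b=Db(\phi_{1/2})\Delta\phi+O(|\Delta\phi|^3)$. ∎

For (5), the only change to the plant of [7] is that $\beta(\phi_{1/2})\Delta\phi$ becomes $\int_{\phi_0}^{\phi_1}\beta$.

### B. General systems with one unactuated coordinate

Now let $\phi$ be scalar and let $s$ have any dimension. Let $L_c$ be any mechanical Lagrangian that matches $L$. Call the matching *transverse* if $e(0)$ and $c(0)$ are linearly independent.

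Transversality is automatic when $g>0$, $V_{\phi\phi}(0)<0$, and the controlled energy has a definite critical point at the origin. Indeed, if $c(0)=te(0)$, then $g_c(c,c)=t\,g(e,e)$ and $V_c''(c,c)=tV_{\phi\phi}$ would have opposite signs.

Let $\nabla$ be the Levi-Civita connection of $g_c$. For a hyperplane $\Pi\subset T_0Q$ not containing $c(0)$, define $A_\Pi:\Pi\to\Pi$ by projecting $\nabla_wc$ to $\Pi$ along $c(0)$. Call the matching *nondegenerate* if, for some $\Pi$, no sum of an odd number of eigenvalues of $A_\Pi$ vanishes, repetitions being allowed. With two degrees of freedom this says only that $\nabla_wc\notin\mathbb Rc(0)$ for some $w\in T_0Q$.

**Theorem 2.** *Let $L$ and $L_c$ be analytic mechanical Lagrangians that match transversely, with one unactuated coordinate.*

*(a) Over some neighborhood of $0$ they have regular analytic discretizations $L^d$ and $L_c^d$ that match linearly for all small $h$.*

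*(b) Suppose the matching is also nondegenerate. Let $L_*^d$ be any analytic discretization of $L$, and let $N\ge2$ be even. Over some neighborhood of $0$ there are regular analytic discretizations $L^d$ of $L$ and $L_c^d$ of $L_c$ that match exactly for all small $h$ and satisfy*

$$h(L^d-L_*^d)\in I^{N+2}.$$

*In particular, $L^d-L_*^d=O(h^{N+1})$ when $q_1-q_0=O(h)$.*

*Proof.* We work with $S=hL^d$ and $S_c=hL_c^d$. Call $\pi(q,p,h)$ *admissible* if it is analytic, odd in $p$, even in $h$, and equal to $p\cdot c(q)$ plus terms of degree at least three in $(p,h)$. Put

$$R=e_1S-\pi(q_1,D_2S_c,h).$$

It suffices to achieve $R=0$. Exchanging $q_0$ and $q_1$ then gives the other identity in (3), with the function $h^{-1}\pi(q,hp,h)$. Regularity holds because the mixed Hessians of $S$ and $S_c$ at the origin are $-g$ and $-g_c$.

For any vector field $c$,

$$c_1=c(q+\tfrac12v)\cdot(\partial_v+\tfrac12\partial_q)=c^V+\tfrac12c^C+(\text{terms that raise the degree}).\tag{8}$$

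By (2) and (8), any two analytic discretizations, together with $\pi=p\cdot c$, give $R\in I^3$.

Steps 1 and 2 improve this to $R\in I^{N+1}$ without changing $S$. Step 3 removes the remainder. Part (a) uses only Step 3, with $N=2$ and midpoint discretizations.

*Step 1: Raising the order.* Fix $S=hL_*^d$, and suppose that $R\in I^{2j+1}$ with $j\ge1$. Since $R$ is even in $h$, its part $R_{2j+1}$ of degree $2j+1$ is odd in $v$. Also $D_2S_c\equiv g_cv\pmod{I^2}$. Adding $R_{2j+1}(q,g_c^{-1}p,h)$ to $\pi$ therefore keeps $\pi$ admissible and gives $R\in I^{2j+2}$.

Next let $\ell$ be homogeneous of degree $2j+2$ and even in both $v$ and $h$. Make the replacements

$$S_c\to S_c+\ell,\qquad \pi\to\pi-(c^V\ell)(q,g_c^{-1}p,h).$$

Let $X=v\cdot\partial_q+a\cdot\partial_v$ be the Euler–Lagrange field of $\Lambda=\frac12g_c(v,v)-h^2V_c$. Thus $a=-\Gamma(v,v)-h^2\operatorname{grad}V_c$, where $\Gamma$ denotes the Christoffel symbols of $g_c$. From $D_2S_c\equiv\Lambda_v+\frac12\Lambda_q\pmod{I^3}$ and $X\Lambda_v=\Lambda_q$ we get

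$$g_c(q_1)^{-1}D_2S_c\equiv v+\tfrac12a\pmod{I^3}.$$

The contribution of the old higher-order terms of $\pi$ changes only by an element of $I^{2j+3}$. Modulo $I^{2j+3}$, the change in $R$ is therefore

$$-\big(c^V\ell+\tfrac12c^C\ell\big)+\big(c^V\ell+\tfrac12Xc^V\ell\big)=\tfrac12T\ell,\qquad T=Xc^V-c^C.$$

A solution of $T\ell=-2R_{2j+2}$ thus gives $R\in I^{2j+3}$.

*Step 2: Solving $T\ell=f$.* Write $T=T_0+h^2T_1$, where $T_0$ preserves the degree in $v$ and $T_1$ lowers it by two. Proceeding in increasing powers of $h^2$, we need only solve $T_0\ell=f$ for forms of even degree $d$ in $v$ with analytic coefficients.

Choose analytic coordinates $(q^1,q')$ in which $c=\partial/\partial q^1$ and $\{q^1=0\}$ is tangent to $\Pi$ at the origin. Then $A_\Pi=(\Gamma^i_{1k}(0))_{i,k\ge2}$, and

$$T_0\ell=\big(v\cdot\partial_q-\Gamma(v,v)\cdot\partial_v\big)\partial_{v^1}\ell-\partial_{q^1}\ell .$$

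Expand $\ell=\sum_{i=0}^d(v^1)^i\ell_i(q,v')$, expand $f$ in the same way, and put $\ell_{d+1}=0$. The equations are

$$(i-1)\partial_{q^1}\ell_i+(i+1)\,v'\cdot\partial_{q'}\ell_{i+1}+Z_i=f_i,\qquad0\le i\le d.\tag{9}$$

Here $Z_i$ is linear in the coefficients of $\ell_1,\dots,\ell_d$ and contains no $q$-derivatives of them.

For $d=0$ this is a quadrature. For $d\ge2$, the unknown $\ell_1$ enters the equation $i=1$ only through

$$-2\sum_{i,k\ge2}\Gamma^i_{1k}v^k\partial_{v^i}\ell_1 .$$

At $q=0$, the eigenvalues of this operator on forms of degree $d-1$ are $-2$ times the sums of $d-1$ eigenvalues of $A_\Pi$. Since $d-1$ is odd, the operator is invertible near $q=0$.

The equation $i=1$ hence expresses $\ell_1$ through $\ell_2,\dots,\ell_d$ and $\partial_{q'}\ell_2$. After substitution, the equations $i=2,\dots,d$ form a linear first-order system solved for the $q^1$-derivatives. The Cauchy–Kovalevskaya theorem gives an analytic solution. Finally, the equation $i=0$ gives $\ell_0$ by quadrature.

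*Step 3: Removing the remainder.* Suppose $S^0$, $S_c^0$, and $\pi$ give $R\in I^{N+1}$. Keep $\pi$ fixed. The function $S$ must satisfy

$$e_1S=\pi(q_1,D_2S_c,h),\qquad e_0S=\pi(q_0,D_1S_c,h).\tag{10}$$

The compatibility condition is

$$\mathcal P(S_c):=e_0\big[\pi(q_1,D_2S_c,h)\big]-e_1\big[\pi(q_0,D_1S_c,h)\big]=0.$$

The operator $\mathcal P$ sends symmetric functions to antisymmetric ones and preserves evenness in $h$. Since $e_0$ and $e_1$ commute, $\mathcal P(S_c^0)\in I^N$. By parity, $\mathcal P(S_c^0)\in I^{N+1}$.

Return to the original coordinates. By transversality, a linear change makes $e=\partial/\partial q^1$ and $c(0)=\partial/\partial q^2$. Now $\mathcal P(S_c)$ is a linear combination of second derivatives of $S_c$ in $(q,v)$, with coefficients analytic in $\mathsf x=(q,v,h)$ and in the first derivatives of $S_c$. Freezing these coefficients at the origin gives

$$\mathcal P_0=\partial_{q^1}\partial_{v^2}-\partial_{q^2}\partial_{v^1}.$$

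We solve this Goursat problem by a majorant argument in the style of Gårding [9] and Wagschal [17]. Give $q^1$ and $v^2$ the radius $r/2$, and give all other variables the radius $r$. With $\mathbf r$ the vector of radii, define

$$\Big\|\sum_{\mathbf j}f_{\mathbf j}\frac{\mathsf x^{\mathbf j}}{\mathbf j!}\Big\|=\sum_{\mathbf j}|f_{\mathbf j}|\frac{\mathbf r^{\mathbf j}}{|\mathbf j|!}.$$

This is a Banach algebra norm, because $\binom{\mathbf j+\mathbf k}{\mathbf j}\le\binom{|\mathbf j|+|\mathbf k|}{|\mathbf j|}$. Series of finite norm converge for $\sum|\mathsf x_i|/r_i<1$. A fixed analytic germ that vanishes at the origin has norm $O(r)$.

Let $J$ denote integration from $0$ in both $q^1$ and $v^2$. Differentiation and integration shift the basis $\mathsf x^{\mathbf j}/\mathbf j!$, so

$$\|\partial^{\mathbf k}Jf\|\le\tfrac14r^2\,\mathbf r^{-\mathbf k}\|f\|\qquad(|\mathbf k|\le2).\tag{11}$$

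In particular, $\|f-\mathcal P_0Jf\|\le\frac14\|f\|$.

Let $\mathcal B$ be the closed unit ball in the space of real series that lie in $I^{N+1}$, are odd in $v$, and are even in $h$. Consider

$$\mathcal F(f)=f-\mathcal P(S_c^0+Jf),\qquad f\in\mathcal B .$$

The function $Jf$ is symmetric and lies in $I^{N+2}$. Hence $\mathcal F(f)$ is antisymmetric, is even in $h$, and lies in $I^N$. By parity it lies in $I^{N+1}$.

By (11), the first derivatives of $S_c^0+Jf$ have norm $O(r)$ and Lipschitz constant $O(r)$ in $f$. The same then holds for the coefficients of $\mathcal P-\mathcal P_0$. The second derivatives have norm $O(1)$ and Lipschitz constant at most one. So $\mathcal F$ has Lipschitz constant at most $\frac14+O(r)$, and $\|\mathcal F(0)\|=O(r)$. For small $r$ it is a contraction of $\mathcal B$. Its fixed point gives an analytic discretization $S_c\in S_c^0+I^{N+2}$ with $\mathcal P(S_c)=0$.

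Now integrate (10), with $S=S^0$ on $\{q^1=v^1=0\}$. By uniqueness, $S$ is symmetric and even in $h$. Both $e_0(S-S^0)$ and $e_1(S-S^0)$ lie in $I^{N+1}$, and hence so do the $q^1$- and $v^1$-derivatives of $S-S^0$. Thus $S-S^0\in I^{N+1}$, and parity gives $S-S^0\in I^{N+2}$. ∎

*Remarks.* Taking $L_*^d$ to be the exact discrete Lagrangian gives exactly matched plants of arbitrarily high order, with one control impulse per step.

Part (b) applies to analytic systems (5), (6) under (7) whenever $\beta'(0)\ne0$, and so to the cart-pendulum with $\psi\ne0$. Indeed, $c=\partial_\phi-\nu\beta\partial_s$ is transverse to $e$. The geodesics of $g_c$ satisfy

$$\ddot y=\lambda\ddot b,\qquad\alpha\ddot\phi+\beta(\ddot y-\nu\ddot b)=0.$$

If $\nabla_cc$ were parallel to $c$ at the origin, the geodesic with initial velocity $c(0)$ would start with $\ddot y=0$. Then $\ddot b=\ddot\phi=0$, which forces $\beta'(0)=0$.

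## V. Stabilization of the Matched System

Throughout this section the controlled energy has a definite critical point at the origin. Replacing $L_c$ by $-L_c$ if necessary, we take it to be a minimum.

We first extend the stabilization results of [7] to every dimension.

**Theorem 3.** *In Theorem 1, let $U=U_c=0$ and $b(0)=0$, and use the midpoint rule for the $L_i^d$. Write (4) in the coordinates $(\phi,y)$, and add $-\frac12D(y_{k+1}-y_{k-1})$ to the left side of its $y$-component. Then, for every $h>0$:*

1. *The shape equation of the plant still holds exactly.*
2. *If $D=0$, the origin is spectrally stable.*
3. *If $D>0$ and no normal mode of $L_c$ has $y\equiv0$, the origin is locally exponentially stable.*

*Proof.* The $\phi$-component of (4) is the shape equation, and it is unchanged.

Let $M,K>0$ be the kinetic and potential Hessians in the coordinates $q=(\phi,y)$. The linearized equations are

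$$M\delta^2q+K\langle q\rangle=-\frac D{2h}(0,\,y_{k+1}-y_{k-1}).$$

Multiplying by $(q_{k+1}-q_{k-1})/2$ shows that the positive definite quantity

$$E_k=\frac{(q_{k+1}-q_k)\cdot M(q_{k+1}-q_k)}{2h^2}+\frac12q_{k+1/2}\cdot Kq_{k+1/2}$$

satisfies $E_k-E_{k-1}=-D|y_{k+1}-y_{k-1}|^2/4h$. This proves the second claim. For $D>0$ it confines the spectrum to the closed unit disk.

Suppose $D>0$ and $q_k=e^{ik\theta}w$ is a nonzero solution. Its Hermitian energy is constant, so the damping term vanishes and

$$4\sin^2(\theta/2)\,Mw=h^2\cos^2(\theta/2)\,Kw.$$

Definiteness gives $\sin\theta\neq0$. So $w$ is a normal mode with zero $y$-component, which is excluded. The spectrum therefore lies in the open unit disk. ∎

For (6) the mode condition always holds, because the linearized $y$-equation with $y\equiv0$ is $\beta_0\ddot\phi=0$.

Exact matching makes the undamped closed loop symplectic, and this yields a nonlinear estimate. Let $H(z)$, with $z=(q,p)$, be the controlled energy normalized by $H(0)=0$. Let $\mathcal K$ be a compact component of a sublevel set $\{H\le E\}$, $E>0$, that contains the origin and no other critical point.

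**Theorem 4.** *Let $L_c^d$ be an analytic discretization of $L_c$ over a neighborhood of the projection of $\mathcal K$, exactly matched to the plant. There are $h_0,C,c_*>0$ with the following property. For $h<h_0$ the closed loop has a fixed point $z_*=O(h^2)$, and every trajectory with $z_0-z_*\in\mathcal K$ satisfies*

$$|H(z_k-z_*)-H(z_0-z_*)|\le Ch^2H(z_0-z_*),\qquad0\le k\le e^{c_*/h}.$$

*For Theorem 1 with midpoint $L_i^d$, one has $z_*=0$.*

*Proof.* Substitute $v=hw$ in $p_0=-D_1L_c^d$. The implicit function theorem shows that the closed-loop map $\Phi_h$ is analytic in $(z,h)$, including at $h=0$. It is a symplectic method of order two for $H$.

The same theorem, applied to $(\Phi_h-\mathrm{id})/h$, gives $z_*=O(h^2)$, analytic in $h$. In Theorem 1 the constant sequence $0$ solves (4), so $z_*=0$. Translation by $z_*$ preserves the properties of $\Phi_h$ just listed, so we may assume $\Phi_h(0)=0$.

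Enlarge $\mathcal K$ slightly to a sublevel component $\mathcal K'$ with the same properties. By Morse theory it is a ball.

We use the backward error theorem of Benettin and Giorgilli [4]; see also [10, Ch. IX]. Consider an analytic symplectic method of order two on a simply connected neighborhood of a compact set. The theorem provides a truncation $\tilde H$ of the modified Hamiltonian and a constant $c_*>0$ such that, on a fixed complex neighborhood of that set,

$$\tilde H-H=O(h^2),\qquad\tilde H\circ\Phi_h-\tilde H=O(e^{-2c_*/h}).$$

Since $\Phi_h(0)=0$ for all $h$, every coefficient of the modified vector field vanishes at $0$. Normalize $\tilde H(0)=0$. Both differences above then vanish to second order at $0$. Cauchy estimates and the bound $H\ge\mathrm{const}\,|z|^2$ give, on $\mathcal K'$,

$$|\tilde H-H|\le C'h^2H,\qquad|\tilde H\circ\Phi_h-\tilde H|\le C'e^{-2c_*/h}H.$$

Iterating the second inequality proves the estimate for $k\le e^{c_*/h}$, as long as the trajectory stays in $\mathcal K'$. Each step has length $O(h)$, so for small $h$ the estimate itself prevents an exit. ∎

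## VI. The Midpoint Cart-Pendulum

We now keep the midpoint discretization of the cart-pendulum unchanged. The closed loop of [7] consists of its shape equation and the $s$-equation of the midpoint discretization of (6) in the coordinates $(\phi,s)$. With $x=s+\nu\beta_0\phi$, the linearization is

$$\alpha\delta^2\phi+\beta_0\delta^2s-\mu\langle\phi\rangle=0,\tag{12}$$

$$\delta^2(x-\lambda\beta_0\phi)+\kappa\langle x\rangle=0.\tag{13}$$

On $e^{ik\theta}$ the operators $\delta^2$ and $\langle\cdot\rangle$ act as $-\omega^2C^2$ and $C^2$, where $C=\cos(\theta/2)$ and $\omega=(2/h)\tan(\theta/2)$. Under (7) the eigenvalues are therefore $e^{\pm i\theta_j}$ with $\theta_j=2\arctan(h\omega_j/2)$, where $\omega_1,\omega_2$ are the frequencies of (6).

### A. Exact matching

Shaping by a function of the actuated vari alone is classical [16]. If the inertia of the cart is shaped too, this suffices here. Put $\chi=\nu-\lambda+\kappa\nu\alpha/\mu$, which is positive under (7). With a free gain $\kappa_4$, define

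$$L_c'=\tfrac12\alpha\dot\phi^2+\beta\dot\phi\dot s+\frac{1+\kappa\nu\beta_0^2/\mu}{2\chi}\,\dot s^2-V_1(\phi)-\frac{\kappa}{2\chi}s^2-\kappa_4s^4 .$$

**Theorem 5.** *Assume (7). For every $h>0$, the midpoint discretizations of (5) and $L_c'$ match linearly. The closed loop has the linearization (12), (13), and so is spectrally stable.*

*Suppose also that $j_1\theta_1+j_2\theta_2\notin2\pi\mathbb Z$ for all integers with $0<|j_1|+|j_2|\le4$. Then, for all but at most two values of $\kappa_4$, the points whose orbits stay forever in any given neighborhood of the origin form a set of Lebesgue density one at the origin.*

*Proof.* The two discrete Lagrangians differ by a function of $(s_0,s_1)$, so they match with $c=e$. Add $\kappa\nu\beta_0/\mu$ times (12) to (13), and divide by $\chi$. The result is the linearized discrete $s$-equation of $L_c'$.

For the last assertion we use the KAM theorem for an analytic symplectic map at an elliptic fixed point [1, Ch. 6]. Suppose there are no resonances of order at most four, and the part of the Birkhoff normal form quadratic in the actions is nondegenerate. Then the invariant tori in any neighborhood of the fixed point have density one there.

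The gain $\kappa_4$ does not affect the quadratic terms of the map. It changes that part of the normal form by $h\kappa_4$ times the torus average of $s_{1/2}^4$. To first order, $s_{1/2}=\sum_j a_j\sqrt{I_j}\cos\vartheta_j$ in action-angle variables, and (12) shows that $a_1a_2\ne0$. The average is

$$\tfrac38\big(a_1^4I_1^2+4a_1^2a_2^2I_1I_2+a_2^4I_2^2\big),$$

which is a nondegenerate form. The twist determinant is therefore a polynomial of degree two in $\kappa_4$. ∎

The energy of $L_c'$ is indefinite. The next theorem shows that linear matching of this plant can do no better.

**Theorem 6.** *For all but finitely many $h>0$, every smooth $L_c^d$ that linearly matches the midpoint cart-pendulum $L^d$ near the origin is a constant multiple of $L^d$ plus a function of $(s_0,s_1)$.*

*In particular, its restriction to $s_0=s_1=0$ describes the uncontrolled inverted pendulum, so its quadratic energy is indefinite.*

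*Proof.* Write $c=\xi\partial_\phi+\eta\partial_s$, $\phi_0=\varphi-t$, and $\phi_1=\varphi+t$. Put $A=\alpha+h^2V_1''/4$. Linear matching implies $c_0e_1L^d=c_1e_0L^d$. With $A$ and the derivatives of $\beta$ evaluated at $\varphi$, this reads

$$\big(A-\tfrac12t\beta''\Delta s\big)\Delta\xi+\beta\Delta\eta-t\beta'\big(\eta(q_0)+\eta(q_1)\big)=0.\tag{14}$$

Applying $\partial_{s_0}\partial_{s_1}$ gives $t\beta''(\xi_s(q_0)+\xi_s(q_1))=0$, so $\xi_s=0$. Setting $t=0$ in (14) then gives $\eta_s=0$.

Now take $\Delta s=0$. For odd $k$, the coefficient of $t^k$ gives

$$A\xi^{(k)}+\beta\eta^{(k)}-k\beta'\eta^{(k-1)}=0.\tag{15}$$

Where $A\neq0$, put $F=\beta/A$ and $G=\beta'/A$. Eliminating $\xi$ between the cases $k$ and $k+2$ yields

$$2(F'+G)\eta^{(k+1)}+(F''-2kG')\eta^{(k)}-kG''\eta^{(k-1)}=0.\tag{16}$$

Take (16) for $k=1$ with its first three derivatives, and for $k=3$ with its first derivative. These are six linear equations for $\eta,\dots,\eta^{(5)}$. We claim that their determinant does not vanish identically at $h=0$.

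Put $\mathsf S=\sin(\varphi-\psi)$ and $\mathsf C=\cos(\varphi-\psi)$, and assume $\mathsf{SC}\ne0$. At $h=0$ the two equations are, up to a constant factor,

$$E_1=4\mathsf S\eta''-\mathsf C\eta'+\mathsf S\eta=0,\qquad E_3=4\mathsf S\eta^{(4)}-5\mathsf C\eta'''+3\mathsf S\eta''=0.$$

We have $E_1''+E_1-E_3=2\mathsf C(6\eta'''+\eta')$. This identity and its derivative give $\eta'''=-\eta'/6$ and $\eta^{(4)}=-\eta''/6$. Then $E_3=0$ gives $14\mathsf S\eta''=-5\mathsf C\eta'$, and so

$$0=\mathsf SE_1'-\mathsf CE_1=\big(\tfrac43\mathsf S^2+\tfrac{19}{14}\mathsf C^2\big)\eta'.$$

Thus $\eta'=\dots=\eta^{(4)}=0$. The equations $E_1=E_3'=0$ give $\eta=\eta^{(5)}=0$, which proves the claim.

After multiplication by a power of $A$, the determinant is a nonzero polynomial in $h^2$ whose coefficients are entire in $\varphi$. For all but finitely many $h$ it is therefore nonzero on a dense set of $\varphi$. Hence $\eta\equiv0$, and (15) shows that $\xi$ is constant. So $L^d-\xi L_c^d$ is independent of $\phi_0$ and $\phi_1$. Since $L^d$ itself depends on them, $\xi\ne0$. ∎

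### B. Instability with the nonconservative term

In [7] it is suggested that the bounded oscillations seen in simulations reflect the energy behavior of symplectic integrators. Theorem 4 establishes that behavior for exact matching. For the controller of [7] it can fail, through the classical 1:2 resonance mechanism [11].

**Theorem 7.** *Let $\psi\ne0$. There are gains, with $W$ cubic, that are analytic in $h^2$ and satisfy (7) for small $h\ge0$, such that the origin is Lyapunov unstable for the undamped closed loop of [7] for every small $h>0$.*

*Moreover, the norm of some trajectory grows by a factor $1/h$ within a number of steps polynomial in $1/h$, while the trajectory stays near the origin.*

*Proof.* Choose $\omega_1=1$ and $\omega_2=2/(1-h^2/4)$, so that $\theta_2=2\theta_1$. Set

$$\kappa=(\omega_2^{-2}+\tfrac12)^{-1},\qquad\nu\beta_0^2=\alpha+\tfrac12\mu,\qquad\lambda\beta_0^2=\tfrac12\mu(\kappa-1),$$

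and let $W'=\kappa y+\kappa_3y^2$. Since $\kappa\to4/3$ as $h\to0$, condition (7) holds.

Substitution shows that (12), (13) have modes of frequency $\omega_j$ with amplitudes $(\phi,x)=w_j=(1,Y_j)$, where

$$Y_j=\frac\mu{\beta_0}\big(\tfrac12-\omega_j^{-2}\big),\qquad\omega_j^2(Y_j-\lambda\beta_0)=\kappa Y_j.\tag{17}$$

The $s$-amplitudes are $X_j=Y_j-\nu\beta_0$.

Put $\beta_1=\beta'(0)\ne0$. To second order, the closed-loop equations are (12) and (13) with the respective right sides

$$N_1=-\beta_1\phi\,\delta^2s,\qquad N_2=-\tfrac12\beta_1\big[(\nu-\lambda)\delta^2(\phi^2)+\kappa\nu\langle\phi^2\rangle\big]-\kappa_3\langle x^2\rangle .$$

Multiply the first equation by $-\lambda$. In the coordinates $q=(\phi,x)$, the left sides become $M\delta^2q+K\langle q\rangle$, where $M$ and $K$ are symmetric and positive definite.

For $\theta_1<\pi/3$, the only resonant quadratic monomials are those retained below. So there are complex coordinates in which $q=\sum_jw_j(z_j+\bar z_j)+O(|z|^2)$ and

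$$z_1^+=e^{i\theta_1}(z_1+B_1\bar z_1z_2)+O(|z|^3),\qquad z_2^+=e^{i\theta_2}(z_2+B_2z_1^2)+O(|z|^3).$$

Insert these in the equations, and pair the coefficient of the $j$th resonant monomial with $w_j$. This eliminates the quadratic part of $q$ and leaves

$$2i\sin\theta_j\,B_j\;w_j\cdot(M/h^2+K/4)w_j=\mathcal A_j,$$

where $\mathcal A_j$ is the corresponding coefficient of $-\lambda N_1+Y_jN_2$. With $C_j=\cos(\theta_j/2)$, $P_j=\omega_j^2C_j^2$, and $\Theta=C_1^2C_2$, we find

$$\begin{aligned}\mathcal A_1&=\beta_1\big[-\lambda(P_1X_1+P_2X_2)+(\nu-\lambda)P_1Y_1-\kappa\nu\Theta Y_1\big]-2\kappa_3\Theta Y_1^2Y_2,\\ 2\mathcal A_2&=\beta_1\big[-2\lambda P_1X_1+(\nu-\lambda)P_2Y_2-\kappa\nu\Theta Y_2\big]-2\kappa_3\Theta Y_1^2Y_2.\end{aligned}$$

By (17), $P_j(\lambda X_j+(\nu-\lambda)Y_j)=\kappa\nu C_j^2Y_j$. Since $C_2=2C_1^2-1$,

$$\mathcal A_1-2\mathcal A_2=\beta_1\kappa\nu(1-C_1^2)(2C_1^2Y_1+C_2Y_2).$$

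The last factor tends to $-3\mu/(4\beta_0)$, so this difference has exact order $h^2$.

Choose $\kappa_3$ so that $\mathcal A_1=-2\mathcal A_2$. This choice is analytic in $h^2$, because $\Theta Y_1^2Y_2\ne0$ at $h=0$. Then $\mathcal A_1\mathcal A_2<0$, and hence $B_1B_2>0$. Replacing $(z_1,z_2)$ by $(\sqrt{B_1B_2}\,z_1,B_1z_2)$ makes $B_1=B_2=1$.

Consider the Chetaev function $\mathcal V=\operatorname{Re}(\bar z_1^2z_2)-|z|^3/12$. Its increment is

$$|z_1|^4+2|z_1|^2|z_2|^2-\tfrac12|z|\operatorname{Re}(\bar z_1^2z_2)+O(|z|^5)\ \ge\ \tfrac12|z_1|^2|z|^2+O(|z|^5).$$

Where $\mathcal V>0$ we have $|z_1|^2\ge|z|^2/12$. In a small ball the increment is then at least $|z|^4/48\ge\mathcal V^{4/3}/48$. The orbit starting at $z_1=z_2=\epsilon>0$ therefore leaves this ball within $O(\epsilon^{-4})$ steps. This proves instability.

The nonresonant divisors and the moduli of the original $B_j$ are bounded above and below by powers of $h$. So, for some $d\ge1$, the ball can be taken of radius $h^d$, and $|z|$ is comparable there to the original norm within factors $h^{\pm d}$. Taking $\epsilon=h^{4d}$ proves the last assertion. ∎

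*Remark.* With these same gains, the controlled Lagrangian of Theorem 1, with midpoint $L_i^d$, is an analytic discretization of the limiting $L_c$. By Theorem 4, it allows no such growth for $e^{c_*/h}$ steps.

## VII. Conclusions

The nonconservative term in discrete potential shaping comes from the choice of discretization. It can be removed explicitly under the simplified matching conditions, and locally for every transverse analytic matching with one unactuated coordinate. In the nondegenerate case this is compatible with any order of accuracy of the plant.

Three questions remain open:

- Can the unmodified midpoint plant be matched exactly, with a definite controlled energy and a nonlinear $\pi$? For $\psi\neq0$, Theorem 2(b) shows that there is no obstruction at any finite order.
- Does Theorem 2 extend to several unactuated coordinates?
- Can the undamped, exactly matched cart-pendulum be made Lyapunov stable?
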